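# Detection limits of sinusoid tests calibrated by noise simulations: exact boundary and an all-or-nothing transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak a sinusoid can be and still be detected in $N$ samples of stationary Gaussian noise, when the noise spectrum is arbitrary and known only through $L$ simulated series. If the simulations are moderately longer than the observation and $L$ is at least logarithmic in $N$ and in the dynamic range, the minimax detection boundary for the signal-to-noise ratio is exactly $2L(N^{1/L}-1)$. The threshold of the standardized periodogram thus gives the limit of every test. If the simulations have the length of the observation and the dynamic range is unrestricted, there is a jump at $L=N/2$. Below it, no finite signal-to-noise ratio guarantees detection. Above it, the boundary is at once $2\log N$, its value for known noise.

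## 1. Introduction

In radial velocity data, a planet appears as a weak sinusoid in colored stellar noise. Sulis, Mary and Bigot [1] proposed to divide the periodogram of the data by the averaged periodogram of $L$ simulated noise series. At a fixed false alarm rate, and for $L\ge c\log N$, the threshold they derived for the largest ordinate is equivalent to
$$\gamma_\star:=L\,(N^{1/L}-1).\tag{1}$$
Each simulation costs months of computation. It is therefore natural to ask what $L$ simulations are worth. Could another test extract more from them than (1) suggests? Can even this much be guaranteed when the spectrum has lines and gaps that the Fourier grid does not resolve?

In Astronomy, the method of [1] was developed in [2,3], where particular tests are analyzed for a fixed spectrum as $N\to\infty$. In Statistics, detection limits for sinusoids are known in white noise [4,5]. In radar, an expression of the form (1) is the classical cell-averaging threshold [6]. A filter built from the sample covariance retains a fraction about $1-N/L$ of the signal-to-noise ratio (SNR) [7], and time reversal symmetry improves this to $1-N/(2L)$ [8]. Further gains from the Toeplitz structure were observed in [9].

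A Toeplitz covariance can be estimated from polylogarithmically many series, with an error small relative to its *largest* eigenvalue [10]. This does not control a filter that works in the quiet parts of the spectrum. Relative error is treated in [11] for long memory spectra. To our knowledge, no exact detection boundary is available for arbitrary spectra and a finite training set.

In the present work, we obtain this boundary and show that it depends on the length of the simulations. Sec. 2 gives the model and the results. Sec. 3 studies two covariance estimates, from which the tests of Sec. 4 are built. Their false alarm and detection rates are derived in Secs. 5 and 6. Sec. 7 shows that no test does better.

## 2. Statistical model

We observe $X\in\mathbb R^N$ and test
$$\mathcal H_0:\ X=\epsilon,\qquad \mathcal H_1:\ X=s+\epsilon,\quad s(j)=\alpha\sin(2\pi fj+\phi),$$
where $\alpha$, $\phi$ and $f\in(0,\frac12)$ are unknown. As in [1], the noise is real, centered, stationary and Gaussian, with an absolutely summable autocovariance $r$ and a spectral density $S$ such that $\inf S>0$. We assume no smoothness, only a bound on the dynamic range:
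$$r(0)\le\kappa\inf S,\qquad \kappa\in[2,\infty].\tag{2}$$

The training set consists of $L$ independent noise series $X_\ell$, independent of $X$, each of length $N+M-1$ with $1\le M\le N$. Each thus contains $M$ windows of length $N$. The setting of [1] is $M=1$.

Let $\Sigma$ be the covariance matrix of $\epsilon$. The SNR is
$$\lambda:=s^\top\Sigma^{-1}s .$$
For white noise and a Fourier frequency, this is the non-centrality parameter $N\alpha^2/(2S)$ of [1]. The minimax risk is
$$\mathcal R(\Lambda):=\inf_{\text{tests}}\Big\{\sup \mathrm{P_{FA}}+\sup_{\lambda\ge\Lambda}(1-\mathrm{P_{DET}})\Big\}.$$
Tests may use $X$ and the training set. Both suprema run over all noises satisfying (2), and the second also runs over sinusoids.

Let $N\to\infty$, with $L,M,\kappa$ depending on $N$ and $\kappa\to\infty$ (or $\kappa=\infty$). We call $\Lambda_\star$ the *detection boundary* if, for every $\eta\in(0,1)$,
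$$\mathcal R((1+\eta)\Lambda_\star)\to0\quad\text{and}\quad\mathcal R((1-\eta)\Lambda_\star)\to1 .$$
Below, $c>0$ is an arbitrary constant.

**Theorem 1.** *If $L\ge c\log(\kappa N)$ and $LM/N\to\infty$, the detection boundary is $2\gamma_\star$.*

**Theorem 2.** *If $M=1$ and $L\ge(\frac12+c)N$, the detection boundary is $2\log N$, even for $\kappa=\infty$.*

**Theorem 3.** *If $LM\le(\frac12-c)N$, then $\mathcal R(\Lambda)\to1$ whenever $\Lambda=o(\kappa/N)$. For $\kappa=\infty$, this holds for every sequence $\Lambda$.*

For example, let $\kappa$ be polynomial in $N$, and let the simulations exceed the observation by any fixed fraction of its length. With $L\sim\beta\log N$, ignorance of the spectrum multiplies the known-noise boundary $2\log N$ by exactly $\beta(e^{1/\beta}-1)$. Theorem 2 says that the classical loss $1-N/(2L)$ can be avoided entirely in detection, however close $L/N$ is to $\frac12$.

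Throughout, constants $C$ depend only on $c$ and $\eta$. We argue along an arbitrary sequence of noises and sinusoids, so all limits are uniform. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3. Covariance estimates' statistics: asymptotics

We use three facts on a $K\times m$ matrix $Z$ of independent standard Gaussians. The first two follow from [12, Props. A.3, 10.1, 10.3], and the third is [13, Thm. II.13].

- **(G1)** If $2\le m\le K/2$ and $b\le1/(2e)$, then $\Pr(s_{\min}(Z)\le b\sqrt K)\le(2eb)^{K/2}$.
- **(G2)** For a fixed matrix $A$, $\Pr\big(\|ZA\|>\|A\|_F+\|A\|(\sqrt K+x)\big)\le e^{-x^2/2}$.
- **(G3)** If $m\le K$, all singular values of $Z$ lie within $\sqrt m+x$ of $\sqrt K$, except with probability $2e^{-x^2/2}$.

### 3.1. Noise in a narrow band

In Secs. 3.1 and 3.2 we assume the hypotheses of Theorem 1 and normalize $\inf S=1$, so that $\Sigma\succeq I$. Let $D$ be the least positive integer such that
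$$\Big(\frac{MD}{5N}\Big)^{2D}\ge\kappa N^3.$$
For every fixed $b>0$, the integer $\lceil bL\rceil$ eventually satisfies this inequality. Hence $D=o(L)$.

For $p\in\mathbb R^N$, put $\hat p(\nu)=\sum_{n=1}^Np_ne^{2\pi i(n-(N+1)/2)\nu}$. For $J\subset\mathbb R/\mathbb Z$, define a symmetric matrix $\Sigma_J$ and a measure $\rho$ by
$$p^\top\Sigma_Jp=\int_J|\hat p|^2S\,d\nu,\qquad \rho(J)=\operatorname{tr}(\Sigma^{-1}\Sigma_J).$$
Let $\mathcal I_j$ be the arc of length $1/M$ centered at $j/M$, and $\Sigma_j:=\Sigma_{\mathcal I_j}$. Then $\sum_{j=1}^M\Sigma_j=\Sigma$.

**Lemma 1.** *We have $\operatorname{tr}[\Sigma_j(\Sigma_j+I/M)^{-1}]\le3D$ and $\rho(\mathcal I_j)\le6D$.*

*Proof.* The vectors $p$ for which $\hat p$ vanishes to order $D$ at $j/M$ form a subspace of codimension at most $2D$. Since $|\hat p^{(D)}|\le(\pi N)^D\sqrt N\|p\|$, Taylor's formula gives, for these $p$ and on $\mathcal I_j$,
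$$|\hat p|\le\frac{\sqrt N\|p\|}{D!}\Big(\frac{\pi N}{2M}\Big)^D\le\sqrt N\|p\|\Big(\frac{5N}{MD}\Big)^D.$$
As $\int S\le\kappa$, all but $2D$ eigenvalues of $\Sigma_j$ are at most $N^{-2}$. The trace is therefore at most $2D+M/N\le3D$. The second bound follows from $2\Sigma\succeq\Sigma_j+I/M$. ∎

### 3.2. Covariance averaged over windows

Let $x_{\ell,t}\in\mathbb R^N$ be the window of $X_\ell$ starting at time $t$. From $K$ series we form a tapered version of the spatially smoothed covariance [14]:
$$\widehat\Sigma:=\frac1K\sum_{\ell=1}^K\sum_{t=1}^Mh_t^2\,x_{\ell,t}x_{\ell,t}^\top,\qquad h_t:=\sqrt{\tfrac2{M+1}}\,\sin\frac{\pi t}{M+1}.\tag{3}$$
It is unbiased, since $\sum h_t^2=1$. Put $H_k(\nu)=\sum_th_t^ke^{2\pi it\nu}$, and let $|\nu|_{\mathbb T}$ be the distance from $\nu$ to $\mathbb Z$. Extend $h$ by zero. Its second differences have absolute sum at most $CM^{-3/2}$, and the first differences of $h^2$ have absolute sum at most $4/M$. Summation by parts gives
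$$|H_1(\nu)|\le\frac{C\sqrt M}{(1+M|\nu|_{\mathbb T})^2},\qquad |H_2(\nu)|\le\min\Big(1,\frac1{M|\nu|_{\mathbb T}}\Big).\tag{4}$$

When $K$ is a small multiple of $\log N$, the matrix $B:=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ need not be close to $I$. Two weaker properties will suffice.

**Lemma 2.** *Let $K\ge\theta L$, with $\theta>0$ fixed.*

*(a) For every fixed unit vector $u$, $\mathbb E\|(B-I)u\|^2\le CD/K\to0$.*

*(b) There is $b=b(c,\theta)>0$ such that $\Pr(B\succeq bI)\to1$.*

*Proof.* (a) Let $\Gamma_{tt'}=\Sigma^{-1/2}\,\mathbb E[x_{1,t}x_{1,t'}^\top]\,\Sigma^{-1/2}$, which has norm at most 1. Wick's formula gives
$$K\,\mathbb E\|(B-I)u\|^2=\sum_{t,t'}h_t^2h_{t'}^2\big[u^\top\Gamma_{tt'}^2u+(\operatorname{tr}\Gamma_{tt'})\,u^\top\Gamma_{tt'}u\big].$$
The first terms sum to at most 1. Next, $\operatorname{tr}\Gamma_{tt'}$ and $u^\top\Gamma_{tt'}u$ are the Fourier coefficients at $t-t'$ of $\rho$ and of an even probability measure $\rho_u$. The second terms thus sum to
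$$\iint|H_2(\nu-\nu')|^2\,d\rho(\nu)\,d\rho_u(\nu').$$
This is at most $CD$, by (4) and Lemma 1.

(b) Apply the orthogonal Hartley transform in $t$:
$$y_{\ell,k}=M^{-1/2}\sum_t(\cos+\sin)(2\pi kt/M)\,h_tx_{\ell,t}.$$
Put $\widehat C_k=K^{-1}\sum_\ell y_{\ell,k}y_{\ell,k}^\top$ and $C_k=\mathbb E\widehat C_k$. Then $\widehat\Sigma=\sum_{k=1}^M\widehat C_k$ and $\Sigma=\sum_kC_k$. Since $|\hat p|^2S$ is even,
$$p^\top C_kp\le\frac2M\int|H_1(\nu-k/M)|^2|\hat p|^2S\,d\nu.$$
By (4), $C_k\preceq C_0\sum_ja_{jk}^2\Sigma_j$, where $C_0$ is an absolute constant and $a_{jk}=(1+M|(j-k)/M|_{\mathbb T})^{-2}$. Define
$$R_k=C_0\sum_ja_{jk}(\Sigma_j+I/M).$$
The row and column sums of $(a_{jk})$ are bounded. Using $I\preceq\Sigma$, $R_k\succeq C_0a_{jk}(\Sigma_j+I/M)$ and Lemma 1, we obtain
$$\sum_kR_k\preceq C\Sigma,\qquad \operatorname{tr}(R_k^{-1}C_k)\le3D\sum_ja_{jk}\le CD.\tag{5}$$

Fix $k$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $R_k^{-1/2}C_kR_k^{-1/2}$. Let $q$ be the coordinates of $R_k^{1/2}p$ in its eigenbasis. Then, with $Z$ a $K\times N$ standard Gaussian matrix,
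$$p^\top R_kp=\|q\|^2,\qquad p^\top C_kp=\sum\mu_iq_i^2,\qquad K\,p^\top\widehat C_kp=\|Z\operatorname{diag}(\sqrt\mu)\,q\|^2.$$

Split the columns at $m=\min(N,\lfloor K/2\rfloor)$, and recall that $K\ge\theta c\log N$. By (G1), for a small constant $b_0>0$, the first $m$ columns of $Z$ have least singular value at least $b_0\sqrt K$, except with probability $N^{-2}$. For $i>m$, (5) gives $\mu_i\le CD/K$. By (G2), the remaining columns of $Z\operatorname{diag}(\sqrt\mu)$ then have norm $O(\sqrt D)$, except with probability $N^{-2}$.

Hence, with probability at least $1-2/N$, for all $k$ and $p$,
$$b_0\sqrt{p^\top C_kp}\le\sqrt{p^\top\widehat C_kp}+O\big(\sqrt{D/K}\big)\sqrt{p^\top R_kp}.$$
Minkowski's inequality over $k$ and (5) give $p^\top\widehat\Sigma p\ge(b_0-o(1))^2\,p^\top\Sigma p$. ∎

### 3.3. Covariance projected on Toeplitz matrices

Now assume the hypotheses of Theorem 2. Let $K=\lceil(1+c)N/2\rceil$ and $L'=L-K\ge cN/3$. Let $F$ be the sample covariance of the first $K$ series and their time reversals, as in [8].

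Both $F$ and $\Sigma$ preserve the spaces of symmetric and antisymmetric vectors, whose dimensions are at most $\lceil N/2\rceil$. On each space, $F$ is a sample covariance of $K$ independent vectors. By (G3), with probability tending to one,
$$V:=F^{-1/2}\Sigma F^{-1/2}\quad\text{satisfies}\quad C^{-1}I\preceq V\preceq CI.$$
In everything concerning Theorem 2, we condition on such an $F$.

Let $E_1,\dots,E_N$ be a Frobenius orthonormal basis of $\{F^{-1/2}TF^{-1/2}:T\text{ symmetric Toeplitz}\}$. This space contains $V$. With $Y^{(\ell)}=F^{-1/2}X_\ell$, define
$$\widetilde V:=\frac1{L'}\sum_{\ell>K}\sum_i\big(Y^{(\ell)\top}E_iY^{(\ell)}\big)E_i,\qquad W:=\sum_iE_i^2 .$$

The known matrix $W$ locates the directions in which $\widetilde V$ may be inaccurate. Let $\mathcal U_2$ be spanned by its eigenvectors with eigenvalue above $N/\sqrt{\log N}$, and let $\mathcal U_1=\mathcal U_2^\perp$. Since $\operatorname{tr}W=N$,
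$$\dim\mathcal U_2\le\sqrt{\log N}.\tag{6}$$
In connection with Theorem 2, subscripts 1 and 2 denote blocks in this decomposition.

**Lemma 3.** *The error $\Delta=\widetilde V-V$ satisfies $\|\Delta\|=O_P(1)$ and $\|\Delta_{11}\|=o_P(1)$. Moreover, $\|\Delta v\|=o_P(1)$ for every fixed unit vector $v\in\mathcal U_1$.*

*Proof.* Write $\Delta=\sum_\ell Z_\ell$, where
$$Z_\ell=\frac1{L'}\sum_i\chi_{\ell i}E_i,\qquad\chi_{\ell i}=Y^{(\ell)\top}E_iY^{(\ell)}-\operatorname{tr}(E_iV).$$
A centered quadratic form in $Y^{(\ell)}$ with unit Frobenius norm has second and fourth moments at most $C$. Thus $(\chi_{\ell i})_i$ has covariance at most $CI$, and
$$\mathbb E\Delta^2\preceq(C/N)\,W,\qquad \sum_\ell\mathbb E\|Z_\ell\|_F^4\le CN^2/L'^3\le C/N.$$
This gives $\mathbb E\|\Delta\|_F^2\le C$ and $\mathbb E\|\Delta v\|^2\le C/\sqrt{\log N}$.

Since $\Delta_{11}^2\preceq(\Delta^2)_{11}$, the matrix $\mathbb E\Delta_{11}^2$ has trace at most $C$ and norm at most $C/\sqrt{\log N}$. Expand the fourth power of the sum of independent centered matrices, and use $\operatorname{tr}(AA'AA')\le\operatorname{tr}(A^2A'^2)$ for symmetric $A,A'$. We get
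$$\mathbb E\operatorname{tr}\Delta_{11}^4\le3\operatorname{tr}\big[(\mathbb E\Delta_{11}^2)^2\big]+\sum_\ell\mathbb E\|Z_\ell\|_F^4\to0.\qquad∎$$

## 4. Statistical tests

### 4.1. A frequency grid adapted to the noise

After whitening, sinusoids with very close frequencies can be almost orthogonal, so the Fourier grid is inadequate. A grid of nearly the same size always works.

**Lemma 4.** *For every $N\times N$ matrix $A$, there is a set $\mathcal G(A)$ of at most $CN\log^2N$ unit vectors with the following property. For every sinusoid $s$ with $As\neq0$, the vector $As/\|As\|$ lies within $1/\log N$ of $\mathcal G(A)$.*

*Proof.* We bound a length by counting zeros, as in [15]. First let $A$ be invertible. Let $c_f,s_f$ be the sampled cosine and sine at frequency $f$, and let $\omega(f)$ be $Ac_f\wedge As_f$ normalized to unit length.

Any linear form in $Ac_f\wedge As_f$ equals $\sum_{j<N}a_j\sin(2\pi jf)$ for some coefficients $a_j$. It therefore vanishes identically or has fewer than $N$ zeros in $(0,\frac12)$. By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. Hence $\omega$ has length at most $\pi N$.

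Choose $O(N\log N)$ frequencies at arclength spacing $1/(2\log N)$. The quantity $|\langle\omega(f),\omega(f')\rangle|$ is the product of the cosines of the principal angles between the two planes. So every plane $\operatorname{span}(Ac_f,As_f)$ makes angles at most $1/(2\log N)$ with a chosen one. It remains to take $O(\log N)$ equally spaced unit vectors in each chosen plane.

For singular $A$, take a subsequential limit of the sets obtained for invertible $A_n\to A$. ∎

### 4.2. Test based on standardized filter outputs

For Theorem 1, put
$$\psi(\beta):=\beta\log\big(1+(1+\tfrac\eta3)(e^{1/\beta}-1)\big)=1+\beta\log\big(1+\tfrac\eta3(1-e^{-1/\beta})\big).$$
This function is continuous, exceeds 1, and tends to $1+\eta/3$ at infinity. We can therefore fix $\theta\in(0,\frac12)$ with
$$(1-\theta)\inf_{\beta\ge c}\psi(\beta)>1.\tag{7}$$

Compute (3) from the first $K=\lceil\theta L\rceil$ series and from the other $L'=L-K$. Call the results $\widehat\Sigma$ and $\widehat\Sigma'$, and put $A=\widehat\Sigma^{-1/2}$. Decide $\mathcal H_1$ when
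$$\widetilde T:=\max_{w\in A\mathcal G(A)}\frac{(w^\top X)^2}{2\,w^\top\widehat\Sigma'w}>\Big(1+\frac\eta2\Big)\gamma_\star.\tag{8}$$
This is the standardization of [1], applied to learned filters instead of Fourier vectors.

### 4.3. Test with two thresholds

For Theorem 2, put $Y=F^{-1/2}X$, and let $A$ be the map $X\mapsto\widetilde V_{11}^{-1/2}Y_1$. Decide $\mathcal H_1$ when either of the following holds:
$$T_1:=\max_{g\in\mathcal G(A)}\frac{(g^\top AX)^2}2>\Big(1+\frac\eta2\Big)\log N,\qquad T_2:=\big\|Y_2-\widetilde V_{21}\widetilde V_{11}^{-1}Y_1\big\|^2>(\log N)^{3/4}.\tag{9}$$
Estimation may cost a constant factor in SNR, but only through the few directions of $\mathcal U_2$. These directions can be tested at a threshold $o(\log N)$, which absorbs the loss.

The inverses in both tests exist with probability tending to one. When they do not, we decide $\mathcal H_0$.

## 5. Statistics under $\mathcal H_0$ and false alarm rate

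**Test (8).** By passing to subsequences, we may assume $L/\log N\to\beta\in[c,\infty]$.

To obtain the constant in (1), each training series must supply two degrees of freedom to the denominator. This can fail for noise near frequencies $0$ and $\frac12$, which we first remove.

- If $\beta=\infty$, put $J=\emptyset$ and $\bar\mu=1$.
- If $\beta<\infty$, choose $\zeta\to\infty$ with $\zeta D=o(\log N)$. Put $J=\{\nu:|2\nu|_{\mathbb T}<\zeta/M\}$ and $\bar\mu=\frac12(1+1/\zeta)$.

Write $X=X'+X''$, with independent Gaussian terms of covariances $\Sigma_J$ and $\Sigma_{J^c}$. By Lemma 1, $\mathbb E\|\Sigma^{-1/2}X'\|^2=\rho(J)=o(\log N)$. Lemma 2(b), applied to $\widehat\Sigma'$, then gives
$$\sup_{w\ne0}\frac{|w^\top X'|}{(w^\top\widehat\Sigma'w)^{1/2}}=o_P\big(\sqrt{\log N}\big).$$
Since $\gamma_\star\ge\log N$, it suffices to treat $X''$ in place of $X$, at the threshold $\gamma=(1+\eta/3)\gamma_\star$.

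Condition on $\widehat\Sigma$ and fix a filter $w$, scaled so that $w^\top\Sigma_{J^c}w=1$. The vector $(h_tw^\top x_{\ell,t})_{t\le M}$ has covariance
$$Q=\int Q_\nu|\hat w|^2S\,d\nu,\qquad Q_\nu=\big(h_th_{t'}\cos2\pi(t-t')\nu\big)_{t,t'}.$$
The matrix $Q_\nu$ has rank at most two, and its nonzero eigenvalues are among $\frac12(1\pm|H_2(2\nu)|)$. Let $Q''\preceq Q$ be the same integral over $J^c$. Then $\operatorname{tr}Q''=1$, and $\|Q''\|\le\bar\mu$ by (4).

A standard Gaussian exceeds $x$ in absolute value with probability at most $e^{-x^2/2}$. Therefore
$$\Pr\big((w^\top X'')^2>2\gamma\,w^\top\widehat\Sigma'w\big)\le\mathbb Ee^{-\gamma w^\top\widehat\Sigma'w}=\det\Big(I+\frac{2\gamma}{L'}Q\Big)^{-L'/2}\le\Big(1+\frac{2\bar\mu\gamma}{L'}\Big)^{-L'/(2\bar\mu)}.\tag{10}$$
The last step uses $Q\succeq Q''$ and $\log(1+x\mu)\ge(\mu/\bar\mu)\log(1+x\bar\mu)$ for $0\le\mu\le\bar\mu$.

If $\beta=\infty$, then $\gamma_\star\sim\log N$ and the bound (10) is $N^{-1-\eta/3+o(1)}$. If $\beta<\infty$, then $2\bar\mu\to1$ and it is at most $N^{-(1-\theta)\psi(\beta)+o(1)}$. By (7), a union bound over the $CN\log^2N$ filters gives $\mathrm{P_{FA}}\to0$ in both cases.

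**Test (9).** By Lemma 3, the covariance of $AX$ given the training set has norm $1+o_P(1)$. A union bound shows that $T_1$ stays below its threshold with probability tending to one. Also $\|\widetilde V_{21}\widetilde V_{11}^{-1}\|=O_P(1)$, so (6) gives
$$T_2=O_P\big(\sqrt{\log N}\big)\quad\text{under }\mathcal H_0.\tag{11}$$
Hence $\mathrm{P_{FA}}\to0$.

## 6. Statistics under $\mathcal H_1$ and detection rate

**Test (8).** Let $\lambda\ge2(1+\eta)\gamma_\star$ and $u=\Sigma^{-1/2}s/\sqrt\lambda$. Choose $g\in\mathcal G(A)$ within $1/\log N$ of $As/\|As\|$, and scale the corresponding filter as $w=\|As\|\,Ag/\sqrt\lambda$.

We have $\Sigma^{1/2}A^2s/\sqrt\lambda=B^{-1}u$. On the event $B\succeq bI$, both $\|\Sigma^{1/2}A\|^2$ and $\|As\|^2/\lambda$ are at most $1/b$. Lemma 2 therefore gives
$$\|\Sigma^{1/2}w-u\|\le\frac1{b\log N}+\frac{\|(B-I)u\|}b=o_P(1).$$
It follows that $w^\top X=\sqrt\lambda\,(1+o_P(1))+O_P(1)$. Given $w$, the variable $w^\top\widehat\Sigma'w$ has mean $w^\top\Sigma w=1+o_P(1)$ and variance at most $2(w^\top\Sigma w)^2/L'$. Thus $\widetilde T\ge\frac\lambda2(1-o_P(1))$, and $\mathrm{P_{DET}}\to1$.

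**Test (9).** Let $\lambda\ge2(1+\eta)\log N$, $y=F^{-1/2}s$ and $e=y_2-V_{21}V_{11}^{-1}y_1$. Block inversion gives $\lambda=\lambda_1+\lambda_2$, where
$$\lambda_1=y_1^\top V_{11}^{-1}y_1,\qquad\lambda_2=e^\top(V_{22}-V_{21}V_{11}^{-1}V_{12})^{-1}e\le C\|e\|^2.$$

Suppose first that $\lambda_1\ge(1-\eta/8)\lambda$. Then $\lambda_1\ge2(1+3\eta/4)\log N$. Lemma 3 gives $\|As\|^2=\lambda_1(1+o_P(1))$. The nearest element of $\mathcal G(A)$ yields $T_1\ge\frac{\lambda_1}2(1-o_P(1))$, which exceeds the threshold.

Otherwise, $\|e\|^2\ge\lambda/C$. The signal part of the vector defining $T_2$ is
$$e-\widetilde V_{21}\big(\widetilde V_{11}^{-1}-V_{11}^{-1}\big)y_1-\Delta_{21}V_{11}^{-1}y_1 .$$
Here $V_{11}^{-1}y_1$ is a fixed vector of $\mathcal U_1$, and $\|y\|^2\le C\lambda$. By Lemma 3, both corrections are $o_P(\sqrt\lambda)$. The noise part is $o_P(\sqrt\lambda)$ by (11). Hence $T_2\ge\lambda/(2C)\gg(\log N)^{3/4}$ with probability tending to one.

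This proves the upper bounds in Theorems 1 and 2.

## 7. Least favorable noises

For any two priors supported on the null and on the alternative, $\mathcal R$ is at least one minus the total variation (TV) distance between the resulting laws of the data.

Our priors will use singular stationary noises with $r(0)\le v$. To bring them into the model, replace $r(k)$ by
$$\varrho^{|k|}r(k)+\sigma^2\mathbf 1_{k=0}.\tag{12}$$
For $\varrho=1$, this adds independent white noise, which cannot increase the TV distance. For $\varrho<1$, the autocovariance is summable and $S\ge\sigma^2$, so (2) holds if $\kappa\ge1+v/\sigma^2$. As $\varrho\uparrow1$ with $N$ fixed, the covariance matrices converge uniformly over the priors and remain above $\sigma^2I$. The laws and the values of $\lambda$ converge with them.

It therefore suffices to bound the TV distance for the singular noises, and to check that $\lambda$ exceeds $\Lambda$ by a fixed factor at $\varrho=1$.

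### 7.1. Lines of unknown power: lower bounds in Theorems 1 and 2

We need only $L\ge c\log N$ and $\kappa\to\infty$. Put $a=(1-\eta/2)\gamma_\star$ and $v=1+a/L$. Then $v\le e^{1/c}$ and $a=O(\log N)$. With $x=(\log N)/L\le1/c$,
$$L\log v=\log N+L\log\big(1-\tfrac\eta2(1-e^{-x})\big)\le(1-\eta')\log N\tag{13}$$
for some $\eta'=\eta'(c,\eta)>0$.

Take a stationary noise of period $N$ with independent coefficients in the real orthonormal Fourier basis. For $1\le k\le m:=\lfloor(N-1)/2\rfloor$, both coefficients at frequency $k/N$ have variance $v_k$. The remaining coefficients have variance 1.

Under the null prior, the $v_k$ are independent and uniform on $\{1,v\}$. Under the alternative, we also choose $k$ uniformly, reset $v_k=1$, and add a sinusoid of frequency $k/N$, phase zero and energy $\|s\|^2=2a$.

Let $z^{(k)}\in(\mathbb R^2)^{L+1}$ collect the coefficients at frequency $k/N$ of all series. Its null density is $p=\frac12(p_1+p_v)$, where $p_v$ is the density of $\mathcal N(0,vI)$. Let $q$ be its density when $k$ is chosen. The likelihood ratio of the two mixtures is
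$$\mathcal L=\frac1m\sum_{k=1}^m\frac qp\big(z^{(k)}\big).$$

Under $q$, write $z=(\mu+g_0,g_1,\dots,g_L)$, with standard Gaussian $g_\ell\in\mathbb R^2$ and $\|\mu\|^2=2a$. Then
$$\log\frac q{p_v}=(L+1)\log v-\frac{\|g_0\|^2}2+\frac{\|\mu+g_0\|^2}{2v}-\frac{1-1/v}2\sum_{\ell=1}^L\|g_\ell\|^2 .$$
Our choice of $v$ gives $L(1-1/v)=a/v$. This expression therefore has mean $L\log v+O(1)$ and variance $O(\log N)$. By (13) and $p\ge p_v/2$, the set $\mathcal A=\{q/p\le N^{1-\eta'/2}\}$ satisfies $q(\mathcal A)\to1$.

We finish with the truncated second moment method [16]. Restrict each term of $\mathcal L$ to $\mathcal A$. Under the null, the result has mean $q(\mathcal A)\to1$ and variance at most $N^{1-\eta'/2}/m\to0$. The discarded part is nonnegative, with mean $1-q(\mathcal A)$. Hence $\mathbb E|\mathcal L-1|\to0$.

Take $\sigma^2=\eta/2$ in (12). Then $1+v/\sigma^2$ is bounded, and $\lambda=2a/(1+\sigma^2)>2(1-\eta)\gamma_\star$. This proves Theorem 1. Theorem 2 follows as well, since there $\gamma_\star\sim\log N$. ∎

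### 7.2. An unknown recurrence: proof of Theorem 3

Singular Toeplitz matrices whose range contains the data are a known obstruction to maximum likelihood estimation [17]. We build a family of them that defeats every test.

We may assume $\kappa<\infty$. Put $\sigma^2=1/(\kappa-1)$ and $a=2\sigma\sqrt\Lambda=o(N^{-1/2})$. Choose $\tau$ with
$$a/\sqrt N\ll\tau\ll1/N .$$

**The noises.** Let $n=N-1$ and $m=\lfloor(n-1)/2\rfloor$, and index windows by $0,\dots,n$. For $\delta\in[-\tau,\tau]^m$, define $p_\delta\in\mathbb R^N$ by
$$p_\delta^\top x=x(n)-x(0)+\langle\delta,d(x)\rangle,\qquad d(x):=\big(x(j)-x(n-j)\big)_{j=1}^m .$$

Let $(U_\delta\xi)_i=\sum_{j=1}^{m-i}\delta_j\xi_{i+j}$ on $\mathbb R^m$. For large $N$, $\|U_\delta\|\le\|\delta\|_1\le\frac12$. Put $\xi=-(I-U_\delta)^{-1}\delta$. Then $\|\xi\|\le2\|\delta\|$, and differentiation gives $\|\partial\xi/\partial\delta_j\|\le2(1+\|\xi\|)\le4$. Define
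$$r(0)=1,\quad r(i)=0\ \ (0<i<n-m),\quad r(n-i)=\xi_i\ \ (1\le i\le m),\quad r(n)=1+\langle\delta,\xi\rangle .$$

Let $T$ be the $N\times N$ Toeplitz matrix of $r$. Direct substitution gives $(Tp_\delta)_0=0$ and
$$(Tp_\delta)_i=\xi_i+\delta_i-(U_\delta\xi)_i=0\qquad(1\le i\le m).$$
As $Tp_\delta$ is antisymmetric under reversal, $Tp_\delta=0$. The leading $n\times n$ block $T_\delta$ of $T$ satisfies
$$\|T_\delta-I\|_F^2\le n\|\xi\|^2=o(1),\qquad\|\partial T_\delta/\partial\delta_j\|_F^2\le16n.\tag{14}$$

Thus $T_\delta\succ0$. Since the last entry of $p_\delta$ is 1, it follows that $T\succeq0$. By the Carathéodory–Toeplitz theorem, $r$ extends to the autocovariance of a stationary Gaussian noise. Every window $x$ of this noise satisfies $p_\delta^\top x=0$ almost surely.

**The priors.** Under both hypotheses, give $\delta$ the density $\varpi(\delta)=\prod_j\tau^{-1}\cos^2(\pi\delta_j/2\tau)$, familiar from the van Trees inequality. Under the alternative, add $s(j)=-\alpha\cos(\pi j/n)$, with $\alpha$ chosen so that $p_\delta^\top s=a$. Then $0<\alpha\le a$, so $\|s\|=o(1)$. After white noise is added, the Cauchy–Schwarz inequality gives
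$$\lambda\ge\frac{(p_\delta^\top s)^2}{\sigma^2\|p_\delta\|^2}\ge\frac43\Lambda .$$

**The distance.** Let $Y$ be the first $n$ observed samples. The last sample is
$$X(n)=Y(0)-\langle\delta,d(Y)\rangle+a\,\mathbf 1_{\mathcal H_1}.\tag{15}$$
By (14), $\|s\|=o(1)$ and Pinsker's inequality, we may replace the law of $Y$ given $\delta$ by $\mathcal N(0,I)$ under both hypotheses, keeping (15). This changes each joint law by $o(1)$ in TV. Now $Y$ is independent of $\delta$ and of the training set, and $d(Y)\sim\mathcal N(0,2I_m)$.

Given the first $n$ samples $Y^{(\ell)}$ of each training series, $\delta$ has density proportional to
$$g(\delta)=\varpi(\delta)\prod_\ell\varphi_\delta(Y^{(\ell)}),$$
where $\varphi_\delta$ is the density of $\mathcal N(0,T_\delta)$. Extended by zero, $g$ is $C^1$ with compact support. The scores of its factors are centered and orthogonal, so (14) gives
$$\mathbb E\|\nabla\log g(\delta)\|^2\le m\,(\pi^2/\tau^2+CLN)\le CN/\tau^2.\tag{16}$$

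Reveal the other $LM$ training samples in time order. By the recurrence, each reveals exactly one linear form in $\delta$, whose coefficients are already known. By induction, the posterior density of $\delta$ is proportional to $g$ on an affine subspace of dimension $k\ge m-LM\ge cN/2$. Let $P$ be the orthogonal projection on its direction space, and put
$$v=\frac{P\,d(Y)}{\|P\,d(Y)\|^2}.$$

Translation of $\delta$ by $-av$ preserves the affine subspace and increases (15) by $a$. Given $Y$ and the training set, the TV distance between the two laws of $X(n)$ is thus at most the distance between the posterior and its translate. Integrating the derivative along the translation and then averaging, we bound the overall distance by
$$\frac a2\,\mathbb E\,|\langle v,\nabla\log g(\delta)\rangle| .$$

Given $\delta$ and the training set, $\mathbb E[vv^\top]=P/(2k(k-2))$. By (16), the distance is therefore at most $Ca/(\tau\sqrt N)$, which tends to zero. ∎

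## 8. Conclusion

The threshold (1) of the standardized periodogram determines the exact price of learning an arbitrary spectrum from simulations, provided these are long enough. For $N=1024$, the amplitude penalty $\sqrt{\gamma_\star/\log N}$ equals 1.47, 1.09 and 1.02 at the values $L=5$, 20 and 100 used in [1]. These numbers evaluate an asymptotic formula and are not finite-sample guarantees.

The length of the simulations matters greatly. For a polynomial dynamic range $\kappa\ge N^2$, detection at SNR of order $\log N$ requires about $N^2/2$ simulated samples when simulations and observation have equal length. Order $N\log N$ samples suffice when the simulations are a fixed fraction longer. These are worst-case statements and do not conflict with the fixed-spectrum asymptotics of [1,2].

We have treated a single sinusoid. We have not determined the boundary for $M>1$ in the whole range $N/2\le LM=O(N)$, nor the best condition on $\kappa$ in Theorem 1. For $L=o(\log N)$, Sec. 7.1 and monotonicity in $L$ show only that no SNR of order $\log N$ suffices.
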